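# A SHORT PROOF OF FUNCTIONAL CONVERGENCE FOR GAUSS–LAGUERRE APPROXIMATIONS OF LONG-MEMORY GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging half-integer Matérn kernels over a Gamma-distributed rate gives the GAMMA covariance, and Gauss–Laguerre quadrature turns it into a model with a finite-dimensional state. Anonymous (2026) showed that the resulting processes converge weakly in $C([0,T])$. However, that argument rests on the convergence theory of Gaussian quadrature on a half-line, Kolmogorov's tightness criterion, and Prokhorov's theorem. We give a one-page proof that uses none of these. By the Schwarz lemma, the covariance error is exponentially small together with three derivatives. Its Fourier series then supplies two small perturbations, one for each process, after which the two laws are exactly equal. The proof treats all parameters at once and also gives an exponential rate of convergence.

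## 1 INTRODUCTION

Gaussian process models of long time series are practical when they can be written in state-space form. Matérn processes of half-integer order have this property (Hartikainen & Särkkä, 2010), but they forget their past exponentially fast. Iglói & Terdik (1999) obtained long memory by mixing Ornstein–Uhlenbeck processes over a Gamma law. Anonymous (2026) extends the mixture to all half-integer orders, calls it GAMMA, and discretizes it by Gauss–Laguerre quadrature. The main theorem of that paper states that this surrogate, GAMMA–GL, converges in law on path space.

The only earlier proof we know is the one given there. It combines convergence of finite-dimensional distributions with tightness, and each half calls on substantial general theory. The first needs the convergence of Gaussian quadrature on an unbounded interval (Stieltjes, 1894; Uspensky, 1928). The second needs Kolmogorov's criterion, and Prokhorov's theorem joins the two (Billingsley, 1999). Rates are known for related approximations of fractional and Volterra processes (Harms, 2019; Bayer & Breneis, 2023; Corneille et al., 2026), but those results concern other kernels and other quadrature rules.

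Two existing ideas make a more direct argument possible. Braess and Saff (Braess, 1986, Theorem VI.3.4) and Braess & Hackbusch (2009) bound the error of an interpolating exponential sum through its zeros and the maximum principle in a half-plane; see also Koyama (2023) for Gaussian quadrature with compactly supported mixing measures. Our Lemma 1 adapts their method to a single multiple zero, using Markov's (1885) treatment of the quadrature remainder. Junnila et al. (2019, Section 3) couple two Gaussian fields by splitting the difference of their covariances into positive and negative parts. Our Lemma 2 is a quantitative stationary version of their construction, in which a Fourier series replaces the operator theory.

In this work, we combine these ideas and prove both lemmas directly. The contributions are the following.

- We prove the functional convergence theorem for all parameters, with no compactness argument, chaining, moment problem, or case distinction on the smoothness order.
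- The same proof gives an exponential rate (Theorem 1), whereas the original statement has no rate.
- The moment preservation theorem of Anonymous (2026) follows along the way (Theorem 2).

Section 2 lists the facts we use, and Section 3 defines the process. Section 4 states the results and compares the two proofs. The proofs are in Appendices A and B.

## 2 BACKGROUND

Fix $T>0$. Let $\|\cdot\|_\infty$ be the supremum norm on $[0,T]$, and for $D\in C^3(\mathbb R)$ write
$$\|D\|_{C^3}:=\max_{0\le j\le3}\ \sup_{|h|\le 2T}|D^{(j)}(h)|.$$

**Weak Convergence.** A law on $C([0,T])$ is determined by its finite-dimensional distributions. Laws converge weakly if the expectations of all bounded Lipschitz functionals converge (Billingsley, 1999, Sections 1 and 2).

**Hermite Interpolation.** Let $f$ be smooth and let $\lambda_1,\dots,\lambda_J$ be distinct. There is a polynomial $q$ of degree less than $2J$ with $q=f$ and $q'=f'$ at these points. By Rolle's theorem, for each $\lambda$ there is a $\xi$ such that
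$$f(\lambda)-q(\lambda)=\frac{f^{(2J)}(\xi)}{(2J)!}\prod_{r=1}^J(\lambda-\lambda_r)^2. \tag{1}$$

**Schwarz Lemma.** If $\psi$ is holomorphic on the unit disc, $|\psi|\le M$, and $\psi$ has a zero of order at least $m$ at the origin, then $|\psi(w)|\le M|w|^m$. This is the maximum principle applied to $\psi(w)/w^m$.

## 3 GAMMA-MIXED MATÉRN COVARIANCE

Fix $p\in\mathbb N_0$ and $\sigma^2,\alpha,\beta>0$. The Matérn kernel with smoothness $p+\frac12$ and rate $\lambda>0$ is
$$k_p(h\mid\lambda)=\sigma^2e^{-\lambda|h|}P_p(\lambda|h|),\qquad P_p(u)=\sum_{k=0}^pa_{p,k}u^k,\qquad a_{p,k}=\frac{2^k\,p!\,(2p-k)!}{(2p)!\,k!\,(p-k)!}.$$
The GAMMA process $X$ is the centered stationary Gaussian process with covariance
$$R(h)=\int_0^\infty k_p(h\mid\lambda)\,\nu(d\lambda),\qquad \nu(d\lambda)=\frac{\beta^\alpha}{\Gamma(\alpha)}\lambda^{\alpha-1}e^{-\beta\lambda}\,d\lambda .$$
The proof of Theorem 1 uses the form of $\nu$ only through the identity
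$$\int_0^\infty e^{\beta\lambda/2}\,\nu(d\lambda)=2^\alpha. \tag{2}$$

## 4 CONVERGENCE OF THE GAUSS–LAGUERRE MARKOV APPROXIMATION

Let $\{x_r,w_r^{GL}\}_{r=1}^J$ be the Gauss–Laguerre rule for the weight $x^{\alpha-1}e^{-x}$. Put $\lambda_r=x_r/\beta$, $w_r=w_r^{GL}/\Gamma(\alpha)$ and $\nu_J=\sum_rw_r\delta_{\lambda_r}$. As for every Gauss rule on the half-line (Szegő, 1975, Sections 3.3 and 3.4), the nodes are distinct and positive, the weights are positive, and
$$\int q\,d\nu_J=\int q\,d\nu\qquad\text{for all polynomials $q$ of degree less than }2J. \tag{3}$$

The GAMMA–GL process is $X_J=\sum_r\sqrt{w_r}\,Y_{\lambda_r}$, where the $Y_{\lambda_r}$ are independent centered Gaussian processes with covariances $k_p(\cdot\mid\lambda_r)$. Anonymous (2026) denotes it by $X^{(J,GL)}$. Its covariance is
$$R_J(h)=\int_0^\infty k_p(h\mid\lambda)\,\nu_J(d\lambda).$$
We work with continuous versions throughout; Remark 1 confirms that they exist.

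**Theorem 1** (functional convergence, with a rate)**.** *For every $T>0$, $X_J$ converges weakly to $X$ in $C([0,T])$ as $J\to\infty$. More precisely, there is a constant $C=C(p,\sigma^2,\alpha,\beta,T)$ such that*
$$\big|\mathbb EF(X_J)-\mathbb EF(X)\big|\le C\rho^J,\qquad \rho:=\frac{8T+\beta}{8T+3\beta}<1, \tag{4}$$
*for all $J\ge2$ and all bounded $1$-Lipschitz functionals $F:C([0,T])\to\mathbb R$.*

The first sentence is Theorem 1 of Anonymous (2026). Appendix A contains the proof. We also recover the second theorem of that paper, with the range of the expansions made explicit.

**Theorem 2** (moment preservation)**.** *Write $e^{-u}P_p(u)=\sum_{n\ge0}b_{p,n}u^n$. For $J\ge1$ and $|h|<\beta$,*
$$R(h)=\sigma^2\sum_{n=0}^\infty b_{p,n}|h|^n\int\lambda^n\,d\nu,\qquad R_J(h)=\sigma^2\sum_{n=0}^\infty b_{p,n}|h|^n\int\lambda^n\,d\nu_J .$$
*Moreover, $R(h)-R_J(h)=O(|h|^{2J})$ as $h\to0$.*

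Appendix B contains the proof. This cancellation at the origin explains why tightness can be avoided. For $p=0$ both covariances have a corner at $0$, and both processes are as rough as Brownian motion. The corners are identical, however, so the difference $R-R_J$ has none. By working with the difference alone, we never have to estimate the oscillation of a rough path.

**Comparison with the Earlier Proof.** The earlier argument has four steps.

1. *The covariances converge pointwise.* Anonymous (2026) attributes this to the design of the rule. It is true, but exactness alone does not imply it. Two distinct densities on $(0,\infty)$ with equal moments share all their Gauss rules and have different Laplace transforms, so for $p=0$ convergence fails for at least one of them. One must add a quadrature convergence theorem, or the method of moments (Fréchet & Shohat, 1931) together with determinacy of the Gamma law.
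2. *The increments satisfy uniform moment bounds.* These are proved separately for $p=0$ and $p\ge1$.
3. *The laws are tight.* This is Kolmogorov's criterion, which rests on chaining and the Arzelà–Ascoli theorem.
4. *The laws converge.* Prokhorov's theorem gives subsequential limits, and step 1 identifies them.

Step 2 can be shortened by noting that $1-e^{-u}P_p(u)\le u$ for all $p$ and $u\ge0$. This gives the shortest form of the classical argument that we know, but its work still lies in the three theorems quoted in steps 1, 3 and 4. In Appendix A, one use of the Schwarz lemma replaces step 1, and one identity in law replaces steps 2 to 4.

## 5 CONCLUSION

Functional convergence of GAMMA–GL follows from two elementary observations. The covariance error is small in $C^3$, and such an error can be removed by adding small Gaussian series to both processes. We have not optimized the rate $\rho$. It tends to $1$ as $T/\beta$ grows, so the bound asks for more quadrature nodes on longer horizons.

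## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The ideas taken from earlier work are credited in Section 1.

## REFERENCES

Anonymous. Long-memory Gaussian processes for state-space inference and representation learning. Under review at ICLR 2027, 2026.

C. Bayer and S. Breneis. Markovian approximations of stochastic Volterra equations with the fractional kernel. *Quantitative Finance*, 23(1):53–70, 2023.

P. Billingsley. *Convergence of Probability Measures*. Wiley, 2nd edition, 1999.

D. Braess. *Nonlinear Approximation Theory*. Springer, 1986.

D. Braess and W. Hackbusch. On the efficient computation of high-dimensional integrals and the approximation by exponential sums. In *Multiscale, Nonlinear and Adaptive Approximation*, pp. 39–74. Springer, 2009.

N. Corneille, K. Kirchner, and P. Pezzoli Frigerio. Convergence in Hölder norms for Markovian approximations of stochastic Volterra equations. arXiv:2609.17472, 2026.

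M. Fréchet and J. Shohat. A proof of the generalized second-limit theorem in the theory of probability. *Transactions of the American Mathematical Society*, 33:533–543, 1931.

P. Harms. Strong convergence rates for Markovian representations of fractional processes. arXiv:1902.01471, 2019.

J. Hartikainen and S. Särkkä. Kalman filtering and smoothing solutions to temporal Gaussian process regression models. In *IEEE International Workshop on Machine Learning for Signal Processing*, pp. 379–384, 2010.

E. Iglói and G. Terdik. Long-range dependence through Gamma-mixed Ornstein–Uhlenbeck process. *Electronic Journal of Probability*, 4(16):1–33, 1999.

J. Junnila, E. Saksman, and C. Webb. Decompositions of log-correlated fields with applications. *Annals of Applied Probability*, 29(6):3786–3820, 2019. arXiv:1808.06838.

Y. M. Koyama. Exponential sum approximations of finite completely monotonic functions. arXiv:2301.08931, 2023.

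A. Markov. Sur la méthode de Gauss pour le calcul approché des intégrales. *Mathematische Annalen*, 25:427–432, 1885.

T. J. Stieltjes. Recherches sur les fractions continues. *Annales de la Faculté des Sciences de Toulouse*, 8:J1–J122, 1894.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

J. V. Uspensky. On the convergence of quadrature formulas related to an infinite interval. *Transactions of the American Mathematical Society*, 30:542–559, 1928.

## A PROOF OF THEOREM 1

Inequality (4), and with it weak convergence, follows by inserting the bound of Lemma 1 into Lemma 2 with $Y=X$ and $\widetilde Y=X_J$.

**Lemma 1** (covariance error)**.** *For $J\ge2$, we have $R-R_J\in C^3(\mathbb R)$ and $\|R-R_J\|_{C^3}\le C\rho^{2J}$, where $C$ does not depend on $J$.*

*Proof.* Let $q$ be the Hermite interpolant of $f(\lambda)=e^{\beta\lambda/2}$ at the nodes. Since $f^{(2J)}>0$, equation (1) gives $q\le f$. By (3) and (2),
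$$\int f\,d\nu_J=\int q\,d\nu_J=\int q\,d\nu\le\int f\,d\nu=2^\alpha .$$
Hence the function
$$\varphi(z):=\int e^{-z\lambda}\,(\nu-\nu_J)(d\lambda)$$
is holomorphic and bounded by $2^{\alpha+1}$ on the half-plane $\operatorname{Re}z>-\beta/2$. By (3), it has a zero of order at least $2J$ at the origin. The map $z\mapsto z/(z+\beta)$ sends this half-plane conformally onto the unit disc and fixes $0$, so the Schwarz lemma yields
$$|\varphi(z)|\le2^{\alpha+1}\Big|\frac z{z+\beta}\Big|^{2J}.$$
If $0\le h\le2T$ and $|z-h|=\beta/4$, then $|z/(z+\beta)|\le(h+\beta/4)/(h+3\beta/4)\le\rho$. Cauchy's estimate on this circle gives
$$|\varphi^{(n)}(h)|\le2^{\alpha+1}\,n!\,(4/\beta)^n\rho^{2J},\qquad 0\le h\le 2T,\quad n\ge0. \tag{5}$$

By the definition of $k_p$,
$$R(h)-R_J(h)=\sigma^2\sum_{k=0}^pa_{p,k}(-h)^k\varphi^{(k)}(h),\qquad h\ge0. \tag{6}$$
Each term on the right is analytic and vanishes to order at least $2J\ge4$ at $0$. The even function $R-R_J$ is therefore $C^3$ across the origin. The bound follows by differentiating (6) up to three times and applying (5) with $n\le p+3$. □

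**Lemma 2** (Gaussian comparison)**.** *Let $Y$ and $\widetilde Y$ be centered stationary Gaussian processes on $\mathbb R$ with continuous paths on $[0,T]$. Suppose that the difference $D=R_Y-R_{\widetilde Y}$ of their covariance functions lies in $C^3(\mathbb R)$. Then, for every bounded $1$-Lipschitz $F:C([0,T])\to\mathbb R$,*
$$\big|\mathbb EF(Y)-\mathbb EF(\widetilde Y)\big|\le C_T\|D\|_{C^3}^{1/2},$$
*where $C_T$ depends only on $T$.*

*Proof.* Fix a smooth even function $\chi$ that equals $1$ on $[-T,T]$ and is supported in $(-2T,2T)$. The $4T$-periodic extension of $\chi D$ is even and $C^3$. Expanding it in a cosine series, with $\omega_n=\pi n/(2T)$, gives
$$D(h)=\sum_{n=0}^\infty d_n\cos(\omega_nh)\quad\text{for }|h|\le T,\qquad |d_n|\le \frac{c_T\|D\|_{C^3}}{(1+n)^3}, \tag{7}$$
where the bound for $n\ge1$ comes from three integrations by parts.

Let $\xi_n,\eta_n$ be standard normal variables, independent of each other and of $Y,\widetilde Y$. Set
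$$Z_n(t)=\sqrt{|d_n|}\,\big(\xi_n\cos\omega_nt+\eta_n\sin\omega_nt\big),\qquad U=\sum_{n:\,d_n<0}Z_n,\qquad V=\sum_{n:\,d_n>0}Z_n .$$
The process $Z_n$ has covariance $|d_n|\cos(\omega_nh)$, and $\|Z_n\|_\infty^2\le|d_n|(\xi_n^2+\eta_n^2)$. Thus, by (7),
$$\sum_n\mathbb E\|Z_n\|_\infty\le\sum_n\sqrt{2|d_n|}\le C_T\|D\|_{C^3}^{1/2}. \tag{8}$$
Both series therefore converge uniformly almost surely, as well as in $L^2$ at each $t$. So $U$ and $V$ are continuous centered Gaussian processes.

Equation (7) now says that $R_Y+R_U=R_{\widetilde Y}+R_V$ on $[-T,T]$. Centered Gaussian processes with equal covariances have equal laws, so
$$Y+U\overset{d}{=}\widetilde Y+V\qquad\text{in }C([0,T]).$$
It follows that
$$\big|\mathbb EF(Y)-\mathbb EF(\widetilde Y)\big|\le\mathbb E\big|F(Y)-F(Y+U)\big|+\mathbb E\big|F(\widetilde Y+V)-F(\widetilde Y)\big|\le\mathbb E\|U\|_\infty+\mathbb E\|V\|_\infty ,$$
and (8) finishes the proof. □

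**Remark 1.** *The continuous versions presupposed in Theorem 1 need no continuity criterion either. Each $Y_{\lambda_r}$ is a coordinate of the solution of a linear stochastic differential equation, so $X_J$ is continuous. The construction in Lemma 2 shows, without assuming that $X$ is continuous, that $X+U$ and $X_2+V$ have the same finite-dimensional distributions on $[0,T]$. Hence $X+U$, and so also $X$, is almost surely uniformly continuous on $\mathbb Q\cap[0,T]$. Since $R$ is continuous, the continuous extension from the rationals is a version of $X$.*

## B PROOF OF THEOREM 2

The coefficients $a_{p,k}$ are positive, so $\sum_n|b_{p,n}|u^n\le e^uP_p(u)$ for $u\ge0$. With $u=\lambda|h|$ and $|h|<\beta$, this bound is integrable against both $\nu$ and $\nu_J$. Termwise integration gives the two expansions.

Identity (6) holds for every $J\ge1$, and its right side vanishes to order at least $2J$ at the origin. Hence $R(h)-R_J(h)=O(|h|^{2J})$. □
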